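\documentclass{article}
\usepackage[top=2.54cm,left=3.0cm,right=3.0cm,bottom=2.54cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,array}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcolumntype{C}[1]{>{\centering\arraybackslash}m{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\normal}{\mathsf{N}}
\newcommand{\risk}{\mathfrak{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cd}{\stackrel{d}{\rightarrow}}
\newcommand{\cp}{\stackrel{p}{\rightarrow}}
\newcommand{\gauss}{^{\mathrm{g}}}
\newcommand{\strong}{^{\mathrm{s}}}
\newcommand{\clb}{^{\mathrm{clb}}}
\newcommand{\opt}{^{\star}}

\title{A Reflection Proof of Minimax Optimality\\ for Collaborative Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

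\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Cheng, Cheng and Duchi that
\textsc{Collab}, their method for combining regressions fitted on different
subsets of the features, is asymptotically locally minimax optimal. The original
argument uses a multivariate van Trees inequality and two Fisher information
calculations. Ours reflects the parameter about a coordinate of the data, applies
$(x-s)^2+(x+s)^2\ge 2s^2$, and passes to the limit by Fatou's lemma. It takes no
derivatives and cites no minimax theorem. We recover the asymptotic covariance of
\textsc{Collab} and the lower bounds in both observation models, with the original
hypotheses and constants.
\end{abstract}

\section{Introduction}

Suppose that $m$ agents sample from one linear model $y=\ip{x}{\theta}+\xi$, and
that each records only some of the coordinates of $x$. Every agent can regress its
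$n$ labels on the features it has, and a server can merge the $m$ fits by weighted
least squares. With suitable weights this is the \textsc{Collab} estimator of
Cheng, Cheng and Duchi~\cite{CCD}. Their main result is that, for Gaussian
features, \textsc{Collab} has an explicit asymptotic covariance $C\gauss$ on which
no function of the local fits can improve in the local minimax sense. They also
bound what can be gained by seeing all the labels.

Most of the work lies in the lower bounds. The features that an agent misses act
as noise whose variance depends on $\theta$, so the local fits do not form a
location family. The proof in~\cite{CCD} differentiates the log-likelihood through
both mean and variance, assembles the Fisher information block by block, takes its
limit over shrinking neighborhoods, and adapts an external theorem based on the
van Trees inequality. A second calculation handles the labels. Can one reach the
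exact constant without any of these steps?

One can. After rescaling, the local fits are Gaussian with a covariance that
converges, so their densities converge pointwise to those of a Gaussian location
family. A symmetry argument, one display long, turns pointwise convergence into
the sharp bound. In particular, the proof for the local fits uses nothing about
the noise variance except that it is positive and continuous in $\theta$.

\paragraph{Contributions.} The proof has three parts.
\begin{enumerate}
\item We prove from scratch a reflection lemma (Lemma~\ref{lem:reflect}), which
gives the sharp local minimax constant from pointwise convergence of densities.
\item We deduce the optimality of $C\gauss$ (Theorem~\ref{thm:weak}) by writing
down the law of a least squares estimator. The bound for estimators that see the
labels (Theorem~\ref{thm:strong}) follows by adding one coordinate per agent.
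\item For completeness, we derive the matching upper bounds
(Theorem~\ref{thm:upper} and Corollary~\ref{cor:upper}). Here a single projection
inequality replaces the two block matrix arguments of~\cite{CCD}.
\end{enumerate}
The three theorems and the corollary carry the numbers they have in the arXiv
version of~\cite{CCD}. We use no result of that paper.

\subsection{Related Work}

\paragraph{Missing data.}
The model, the estimator and the results reproved here are due to~\cite{CCD},
whose proof of the sharp lower bound is the only one we know. Risebrow and
Berrett~\cite{RB} study semi-supervised regression with missing covariates and
obtain nonasymptotic minimax rates up to constant factors. Our treatment of the
optimal weights is the classical Gauss--Markov argument for generalized least
squares~\cite{Aitken}.

\paragraph{Minimax lower bounds.}
The statement of Lemma~\ref{lem:reflect} belongs to the theory of H\'ajek and Le
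Cam~\cite{Hajek,LeCam72}. The usual elementary route to such statements is the van
Trees inequality~\cite{GL,GS}; see~\cite{TK} for extensions. Our proof borrows two
other ideas. Averaging the risk over a long interval goes back to
Blyth~\cite{Blyth} and to Girshick and Savage~\cite{GirSav}. Replacing two
densities by their minimum is the two-point method of Le Cam~\cite{LeCam73}, which
Chazan, Zakai and Ziv~\cite{CZZ} use in an integrated form. The closest argument
we know is Merhav's~\cite[Theorem~1]{Merhav}, which combines this minimum with
convexity of the loss, as we do, for a fixed pair of parameters. For a normal mean
it gives about $0.33$ times the sharp constant~\cite[Example~4]{Merhav}. We let
the pair depend on the observation, in such a way that its two likelihoods agree
in the limit. Taking their minimum then costs nothing.

\section{Mathematical model}\label{sec:model}

The features $x\in\R^d$ have mean zero and known covariance $\Sigma\succ0$. The
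label is $y=\ip{x}{\theta}+\xi$, where $\xi\sim\normal(0,\sigma^2)$ is independent
of $x$ and $\sigma>0$. Agent $i\in[m]$ sees the $d_i$ coordinates
$x_{i+}=\Pi_{i+}x$ and misses the others, $x_{i-}=\Pi_{i-}x$. We use the same
subscripts for any vector in $\R^d$, and write $\Sigma_{i+}$, $\Sigma_{i-}$ and
$\Sigma_{i\pm}=\Sigma_{i\mp}^\top=\E[x_{i+}x_{i-}^\top]$ for the blocks of
$\Sigma$. The agent holds $n$ i.i.d.\ samples $X_{i+}\in\R^{n\times d_i}$,
$y_i\in\R^n$, independent of the other agents' samples, and computes
\[
\hat\theta_i=X_{i+}^\dagger y_i,\qquad
\hat\Sigma_{i+}=\tfrac1nX_{i+}^\top X_{i+},\qquad
r_i=y_i-X_{i+}\hat\theta_i .
\]
With $\|h\|_A^2=h^\top Ah$, define
\[
T_i=\Sigma_{i+}^{-1}\Pi_{i+}\Sigma,\qquad
\Gamma_{i-}=\Sigma_{i-}-\Sigma_{i\mp}\Sigma_{i+}^{-1}\Sigma_{i\pm},\qquad
v_i(\theta)=\sigma^2+\|\theta_{i-}\|_{\Gamma_{i-}}^2 .
\]
We fix $\theta$ and abbreviate $v_i=v_i(\theta)$. Every feature is seen by some
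agent. Equivalently, the $T_i$ have no common nonzero null vector, which is the
condition for the inverses below, and in~\cite{CCD}, to exist.

The vector $\tilde x_i=x_{i-}-\Sigma_{i\mp}\Sigma_{i+}^{-1}x_{i+}$ has covariance
$\Gamma_{i-}$ and is uncorrelated with $x_{i+}$. For every $h\in\R^d$ we have
$\ip{x}{h}=\ip{x_{i+}}{T_ih}+\ip{\tilde x_i}{h_{i-}}$. Taking variances gives
\begin{equation}\label{eq:pyth}
\|h\|_\Sigma^2=\|T_ih\|_{\Sigma_{i+}}^2+\|h_{i-}\|_{\Gamma_{i-}}^2,
\end{equation}
and taking $h=\theta$ gives
\begin{equation}\label{eq:local}
y=\ip{x_{i+}}{T_i\theta}+\varepsilon_i,\qquad
\varepsilon_i=\ip{\tilde x_i}{\theta_{i-}}+\xi,\qquad
\E[\varepsilon_ix_{i+}]=0,\qquad \E[\varepsilon_i^2]=v_i .
\end{equation}
If $x$ is Gaussian, then $\varepsilon_i\sim\normal(0,v_i)$ is independent of
$x_{i+}$.

\paragraph{Objectives.}
The full-feature target is $\theta$. The missing-feature target of agent $i$ is
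$T_i\theta$, its best linear predictor by~\eqref{eq:local}. We cover both by
estimating $A\theta$ for an arbitrary matrix $A$ with $d$ columns.

\section{The estimator}\label{sec:upper}

We first recall the guarantees that the lower bounds must match.

\subsection{General features}

Given positive definite weights $W=(W_1,\dots,W_m)$, the server returns
\[
\hat\theta(W)=\Big(\sum_{i=1}^mT_i^\top W_iT_i\Big)^{-1}
\sum_{i=1}^mT_i^\top W_i\hat\theta_i .
\]
The optimal weights of~\cite{CCD} are $W_i\opt=\Sigma_{i+}Q_i^{-1}\Sigma_{i+}$,
where
\[
Q_i=\E[\varepsilon_i^2x_{i+}x_{i+}^\top]
=\E[\ip{\tilde x_i}{\theta_{i-}}^2x_{i+}x_{i+}^\top]+\sigma^2\Sigma_{i+}.
\]
We take $Q_i$ to be finite, as this definition requires. The following theorem is
proved in Appendix~\ref{app:upper}.

\begin{theorem}\label{thm:upper}
Let $C\opt=(\sum_iT_i^\top W_i\opt T_i)^{-1}$. For any weights
$\hat W_i\cp W_i\succ0$, whether fixed or computed from the data,
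\[
\sqrt n\big(\hat\theta(\hat W)-\theta\big)\cd\normal(0,C(W)),
\qquad\text{where}\qquad C(W)\succeq C(W\opt)=C\opt .
\]
Moreover, $\sqrt n(\hat\theta_i-T_i\theta)\cd\normal(0,(W_i\opt)^{-1})$ and
$(W_i\opt)^{-1}\succeq T_iC\opt T_i^\top$.
\end{theorem}

\subsection{\textsc{Collab} for Gaussian features}

\textsc{Collab} is the estimator $\hat\theta\clb=\hat\theta(\hat W\gauss)$, where
$\hat W_i\gauss$ is $\hat\Sigma_{i+}/R_i$ or $\Sigma_{i+}/R_i$ and
$R_i=\|r_i\|_2^2/n$. Agent $i$ receives $\hat\theta_i\clb=T_i\hat\theta\clb$. Put
\[
W_i\gauss=\Sigma_{i+}/v_i,\qquad
C\gauss=\Big(\sum_{i=1}^mT_i^\top W_i\gauss T_i\Big)^{-1}.
\]
Appendix~\ref{app:cor} specializes Theorem~\ref{thm:upper} to this case.

\begin{corollary}\label{cor:upper}
If $x\sim\normal(0,\Sigma)$, then
\[
\sqrt n(\hat\theta\clb-\theta)\cd\normal(0,C\gauss),\qquad
\sqrt n(\hat\theta_i\clb-T_i\theta)\cd\normal(0,T_iC\gauss T_i^\top).
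\]
Furthermore, (i) $C(W)\succeq C(W\gauss)=C\gauss$ for all weights $W$, and (ii)
$\sqrt n(\hat\theta_i-T_i\theta)\cd\normal(0,(W_i\gauss)^{-1})$ with
$(W_i\gauss)^{-1}\succeq T_iC\gauss T_i^\top$.
\end{corollary}

\section{Our approach}\label{sec:approach}

\subsection{Reflecting the parameter}

Consider estimating $t$ from one draw $z$ of $\normal(t,1)$. The parameters $z+s$
and $z-s$ have the same likelihood, and any estimate has average squared error at
least $s^2$ over the two of them. Integrating $s^2$ against their common
likelihood gives $1$, the sharp constant. If the model is only approximately
normal, we use the smaller of the two likelihoods. The resulting bound does not
involve the estimator, so Fatou's lemma applies to it directly.

The next lemma makes this precise; its proof is in Appendix~\ref{app:reflect}.
Write $\phi_D$ for the standard normal density on $\R^D$, and $\phi=\phi_1$. A
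\emph{randomized estimator} is a measurable real function $S(Z,\omega)$, where
$\omega$ is independent of the observation $Z$ and its law does not depend on the
parameter.

\begin{lemma}\label{lem:reflect}
Let $B\in\R^{D\times d}$ have rank $d$. For each $n$ and each $h\in\R^d$, let
$Z\in\R^D$ have density $p_n(z\mid h)$, jointly measurable in $(z,h)$. Suppose
that $p_n(z\mid h)\to\phi_D(z-Bh)$ for every $z$ and $h$. Then for every
$u\in\R^d$,
\[
\liminf_{c\to\infty}\,\liminf_{n\to\infty}\,\inf_S\sup_{\|h\|_2\le c}
\E_{n,h}\big(S-\ip{u}{h}\big)^2\;\ge\;u^\top(B^\top B)^{-1}u,
\]
where the infimum is over randomized estimators.
\end{lemma}

The upper and lower bounds both use the stacked vector and matrix
\begin{equation}\label{eq:stack}
Z_n=\Big[\sqrt n\,(W_i\opt)^{1/2}(\hat\theta_i-T_i\theta)\Big]_{i=1}^m,\qquad
B=\Big[(W_i\opt)^{1/2}T_i\Big]_{i=1}^m,
\end{equation}
for which $(B^\top B)^{-1}=C\opt$. For Gaussian features, independence
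in~\eqref{eq:local} gives $Q_i=v_i\Sigma_{i+}$, and hence
\begin{equation}\label{eq:gauss}
W_i\opt=W_i\gauss,\qquad (B^\top B)^{-1}=C\opt=C\gauss .
\end{equation}

\subsection{Comparison with other methods}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|C{2.6cm}|C{5.8cm}|C{5.2cm}|}
\hline
Step & Proof in~\cite{CCD} & This proof\\
\hline
General bound & Adaptation of a cited theorem based on the multivariate van Trees
inequality & Reflection and Fatou's lemma, proved in full\\
\hline
Local fits & Score and block Fisher information & A covariance matrix converges\\
\hline
Labels & A second score and block Fisher information & One chi-square variable per
agent\\
\hline
Limit in $n$ & Uniform over a neighborhood & Pointwise\\
\hline
\end{tabular}
\caption{What the two proofs of the lower bounds require.}
\label{tab:compare}
\end{table}

Table~\ref{tab:compare} sets the two proofs side by side. Other standard tools
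would also give the lower bounds, at a greater cost. A one-dimensional van Trees
inequality, or the Cram\'er--Rao inequality for biased estimators~\cite{HL}, still
needs the Fisher information, control of it along a segment, and an integration by
parts or a derivative under the integral. The H\'ajek--Le Cam theorem is quick to
apply because it contains the difficulty: its proof must solve the Gaussian
problem and transfer the risks of arbitrary estimators to the limit. The bound
of~\cite{CZZ} is tight for small Gaussian noise~\cite{JDC}, but it passes through
a family of testing problems and an integral of their error probabilities.

\section{Asymptotic Local Minimax Lower Bounds}\label{sec:lower}

As in~\cite{CCD}, the features are now Gaussian and we condition on the observed
designs $X_{i+}$, leaving the missing features random. By~\eqref{eq:local}, under
a parameter $\theta'$ the label vectors are independent and
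\begin{equation}\label{eq:labels}
y_i\sim\normal\big(X_{i+}T_i\theta',\,v_i(\theta')I_n\big).
\end{equation}
For an observation $\mathcal O$ computed from the labels and designs, define the
local minimax risk
\[
\risk_{n,c}(\mathcal O;A,u)=\inf_{\bar\theta}\;
\sup_{\|\theta'-\theta\|_2\le c/\sqrt n}
n\,\E_{\theta'}\ip{u}{\bar\theta(\mathcal O)-A\theta'}^2 .
\]
The estimator $\bar\theta$ may also use the designs, $\Sigma$, $\sigma$ and the
center $\theta$. The choices $A=I_d$ and $A=T_i$ give the full-feature and
missing-feature risks of~\cite{CCD}.

The only property of the designs that we use is
\begin{equation}\label{eq:design}
\hat\Sigma_{i+}\to\Sigma_{i+}\qquad\text{for all }i\in[m].
\end{equation}
For i.i.d.\ $\normal(0,\Sigma_{i+})$ rows this holds with probability one, however
the designs for different $n$ are coupled. Indeed, the entries of
$\hat\Sigma_{i+}-\Sigma_{i+}$ have fourth moments $O(n^{-2})$, which are summable.

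\subsection{Weak Observation Model: The local fits}

Here the estimator observes
$\mathcal O^{\mathrm w}=(\hat\theta_1,\dots,\hat\theta_m)$. The main theorem is
the following, and its proof is in Appendix~\ref{app:weak}.

\begin{theorem}\label{thm:weak}
Whenever~\eqref{eq:design} holds, and so with probability one, we have for all $A$
and $u$
\[
\liminf_{c\to\infty}\,\liminf_{n\to\infty}\,
\risk_{n,c}(\mathcal O^{\mathrm w};A,u)\ge u^\top AC\gauss A^\top u .
\]
\end{theorem}

For $A=I_d$ and $A=T_i$, the matrices on the right are the two asymptotic
covariances of \textsc{Collab} in Corollary~\ref{cor:upper}.

\subsection{Strong Observation Model: All the labels}

Now the estimator observes $\mathcal O\strong=(y_1,\dots,y_m)$. Beyond the local
fit, the only informative part of $y_i$ is the length of the residual $r_i$. In
the limit this is one more Gaussian measurement, along the vector
\[
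b_i=\sqrt2\,\Pi_{i-}^\top\Gamma_{i-}\theta_{i-}/v_i .
\]
Accordingly, set
\[
\tilde C=\Big((C\gauss)^{-1}+\sum_{i=1}^mb_ib_i^\top\Big)^{-1},\qquad
C\strong=\Big(\sum_{i=1}^m2\Sigma/v_i\Big)^{-1}.
\]
We prove the next result in Appendix~\ref{app:strong}.

\begin{theorem}\label{thm:strong}
Whenever~\eqref{eq:design} holds, and so with probability one, we have for all $A$
and $u$
\[
\liminf_{c\to\infty}\,\liminf_{n\to\infty}\,
\risk_{n,c}(\mathcal O\strong;A,u)
\ge u^\top A\tilde CA^\top u\ge u^\top AC\strong A^\top u .
\]
\end{theorem}

The bound stated in~\cite{CCD} is the one with $C\strong$. The matrix
$\tilde C^{-1}$ also occurs in their proof, as the limiting Fisher information.

\section{Discussion and Future Work}

\paragraph{Other losses.}
The reflection step needs only $\ell(x-s)+\ell(x+s)\ge2\ell(s)$, which holds for
every even convex loss $\ell\ge0$. Theorems~\ref{thm:weak} and~\ref{thm:strong}
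therefore extend, with the same proofs, to the loss
$\ell(\sqrt n\ip{u}{\bar\theta-A\theta'})$. Each lower bound $\tau^2$ becomes
$\E\,\ell(\tau G)$ with $G\sim\normal(0,1)$.

\paragraph{Neighborhoods of finite radius.}
For fixed $c$, our proof gives the sharp constant up to a factor $1-O(1/c)$,
whereas the van Trees inequality gives $1-O(1/c^2)$. The theorems let
$c\to\infty$ and are unaffected, but the information calculation remains the
better tool for second-order questions.

\paragraph{Non-Gaussian features.}
Lower bounds for other feature distributions are posed as a problem
in~\cite{CCD}, and we do not settle it. Lemma~\ref{lem:reflect} suggests looking
for a local limit theorem for the fits, conditionally on the designs.

\appendix

\section{Proofs for Section~\ref{sec:upper}}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Since $\hat\Sigma_{i+}\cp\Sigma_{i+}$, with probability tending to one
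\[
\sqrt n(\hat\theta_i-T_i\theta)
=\hat\Sigma_{i+}^{-1}\cdot n^{-1/2}X_{i+}^\top(y_i-X_{i+}T_i\theta).
\]
By~\eqref{eq:local}, the second factor is a normalized sum of i.i.d.\ centered
vectors with covariance $Q_i$. The central limit theorem and Slutsky's lemma give
the limit $\normal(0,(W_i\opt)^{-1})$ for the product. The agents are independent,
so $Z_n\cd\normal(0,I)$ in the notation~\eqref{eq:stack}.

The matrix $BC\opt B^\top$ is an orthogonal projection. Hence every matrix $M$ of
compatible size satisfies
\begin{equation}\label{eq:proj}
MM^\top\succeq(MB)\,C\opt(MB)^\top .
\end{equation}
Let $M(W)$ have $i$th column block
$(\sum_jT_j^\top W_jT_j)^{-1}T_i^\top W_i(W_i\opt)^{-1/2}$. This is continuous in
$W$, so
\[
\sqrt n\big(\hat\theta(\hat W)-\theta\big)=M(\hat W)Z_n\cd\normal(0,C(W)),
\qquad C(W)=M(W)M(W)^\top .
\]
As $M(W)B=I$, inequality~\eqref{eq:proj} gives $C(W)\succeq C\opt$. Equality holds
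at $W\opt$ because $M(W\opt)=C\opt B^\top$. Finally, take for $M$ the matrix whose
$i$th block is $(W_i\opt)^{-1/2}$ and whose other blocks vanish. Then $MB=T_i$,
and~\eqref{eq:proj} reads $(W_i\opt)^{-1}\succeq T_iC\opt T_i^\top$. \qed

\subsection{Proof of Corollary~\ref{cor:upper}}\label{app:cor}

By Pythagoras' theorem, the law of large numbers and $\hat\theta_i\cp T_i\theta$,
\[
R_i=\tfrac1n\|y_i-X_{i+}T_i\theta\|_2^2
-\|\hat\theta_i-T_i\theta\|_{\hat\Sigma_{i+}}^2\cp v_i .
\]
Thus $\hat W_i\gauss\cp W_i\gauss$, and all the claims follow from
Theorem~\ref{thm:upper} and~\eqref{eq:gauss}. \qed

\section{Proofs for Section~\ref{sec:approach}}

\subsection{Proof of Lemma~\ref{lem:reflect}}\label{app:reflect}

The case $u=0$ is trivial. Otherwise rescale $u$ and $S$ so that
$u^\top(B^\top B)^{-1}u=1$. Then $g=(B^\top B)^{-1}u$ satisfies
$\ip{u}{g}=\|Bg\|_2=1$, and after an orthogonal change of coordinates in $\R^D$ we
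may assume $Bg=(1,0,\dots,0)$. We use only the parameters $h=tg$ with
$|t|\le a:=c/\|g\|_2$, for which the target $\ip{u}{h}$ is $t$.

The set and the function
\[
\Delta=\{(z,s)\in\R^D\times\R:|z_1|+|s|\le a\},\qquad
q_n(z,s)=\min_{\pm}\,p_n\big(z\mid(z_1\pm s)g\big)
\]
are both invariant under $s\mapsto-s$. Given $S$, put
$L(z,t)=\E_\omega(S(z,\omega)-t)^2$. We bound the supremum by an average,
substitute $t=z_1+s$, and symmetrize in $s$. All integrands are nonnegative, so
\begin{align*}
2a\sup_{\|h\|_2\le c}\E_{n,h}\big(S-\ip{u}{h}\big)^2
&\ge\int_{\R^D}\int_{-a}^aL(z,t)\,p_n(z\mid tg)\,dt\,dz\\
&\ge\iint_\Delta L(z,z_1+s)\,q_n(z,s)\,ds\,dz\\
&=\iint_\Delta\frac{L(z,z_1+s)+L(z,z_1-s)}2\,q_n(z,s)\,ds\,dz\\
&\ge\iint_\Delta s^2\,q_n(z,s)\,ds\,dz .
\end{align*}
The last step is $(x-s)^2+(x+s)^2\ge2s^2$ with $x=S(z,\omega)-z_1$.

The final integral does not depend on $S$. By hypothesis,
$q_n(z,s)\to\phi(s)\prod_{j\ge2}\phi(z_j)$ at every point. Fatou's lemma, followed
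by integration over $z$, gives
\[
\liminf_{n\to\infty}\,\inf_S\sup_{\|h\|_2\le c}\E_{n,h}\big(S-\ip{u}{h}\big)^2
\ge\int_{-a}^as^2\Big(1-\frac{|s|}a\Big)\phi(s)\,ds .
\]
As $c\to\infty$, the right side increases to $\int s^2\phi(s)\,ds=1$. \qed

\section{Proofs for Section~\ref{sec:lower}}

Fix designs satisfying~\eqref{eq:design}, and take $n>d$ large enough that every
$\hat\Sigma_{i+}$ is invertible. Write $\theta'=\theta+h/\sqrt n$, and associate
with an estimator $\bar\theta$ the statistic
$S=\sqrt n\ip{u}{\bar\theta-A\theta}$. The neighborhood becomes $\|h\|_2\le c$,
and the loss becomes
\begin{equation}\label{eq:loss}
n\ip{u}{\bar\theta-A\theta'}^2=\big(S-\ip{A^\top u}{h}\big)^2 .
\end{equation}
All limits below are as $n\to\infty$ with $h$ fixed.

\subsection{Proof of Theorem~\ref{thm:weak}}\label{app:weak}

Observing the local fits is equivalent to observing $Z_n$ in~\eqref{eq:stack}.
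By~\eqref{eq:labels}, the fits are independent with
$\hat\theta_i\sim\normal(T_i\theta',v_i(\theta')\hat\Sigma_{i+}^{-1}/n)$. So $Z_n$
is Gaussian with mean $Bh$, and its covariance is block diagonal with blocks
\[
\frac{v_i(\theta')}{v_i}\,
\Sigma_{i+}^{1/2}\hat\Sigma_{i+}^{-1}\Sigma_{i+}^{1/2}\longrightarrow I_{d_i}.
\]
Its density therefore converges pointwise to $\phi_D(z-Bh)$, where $D=\sum_id_i$.
Apply Lemma~\ref{lem:reflect} with the vector $A^\top u$, and
use~\eqref{eq:loss} and $(B^\top B)^{-1}=C\gauss$. \qed

\subsection{Proof of Theorem~\ref{thm:strong}}\label{app:strong}

By~\eqref{eq:labels}, the residual $r_i$ is independent of $\hat\theta_i$ and is a
centered spherical Gaussian, of variance $v_i(\theta')$ in each direction, on the
orthogonal complement of the columns of $X_{i+}$. Its direction
$\omega_i=r_i/\|r_i\|_2$ is thus uniform on the unit sphere of that subspace and
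independent of $(\hat\theta_i,\|r_i\|_2)$. Its length satisfies
$\|r_i\|_2^2=2v_i(\theta')\gamma$, where $\gamma$ has the gamma distribution with
shape $\alpha=(n-d_i)/2$ and unit scale. With $\lambda=v_i(\theta')/v_i$, put
\[
U_i=\frac{\|r_i\|_2^2/(2v_i)-\alpha}{\sqrt\alpha}
=\lambda\,\frac{\gamma-\alpha}{\sqrt\alpha}+(\lambda-1)\sqrt\alpha .
\]
Since $\lambda-1=2\theta_{i-}^\top\Gamma_{i-}h_{i-}/(v_i\sqrt n)+O(1/n)$, we have
$\lambda\to1$ and $(\lambda-1)\sqrt\alpha\to\ip{b_i}{h}$. The density of
$(\gamma-\alpha)/\sqrt\alpha$ at $x>-\sqrt\alpha$ is
\[
\frac{\alpha^{\alpha-1/2}e^{-\alpha}}{\Gamma(\alpha)}\,
\exp\Big\{(\alpha-1)\log\big(1+x/\sqrt\alpha\big)-x\sqrt\alpha\Big\}.
\]
The prefactor tends to $(2\pi)^{-1/2}$ by Stirling's formula, and the exponent is
$-x^2/2+O(\alpha^{-1/2})$ uniformly for bounded $x$. Hence the density of $U_i$
converges pointwise to $\phi(x-\ip{b_i}{h})$.

By independence and Appendix~\ref{app:weak}, the vector $(Z_n,U_1,\dots,U_m)$
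satisfies the hypothesis of Lemma~\ref{lem:reflect} for the matrix $\tilde B$
obtained by appending the rows $b_1^\top,\dots,b_m^\top$ to $B$. Because
$y_i=X_{i+}\hat\theta_i+\|r_i\|_2\,\omega_i$, every statistic of the labels is a
randomized estimator based on this vector, with
$\omega=(\omega_1,\dots,\omega_m)$. As $(\tilde B^\top\tilde B)^{-1}=\tilde C$,
the lemma and~\eqref{eq:loss} give the first inequality of the theorem.

For the second, the Cauchy--Schwarz inequality and
$\|\theta_{i-}\|_{\Gamma_{i-}}^2\le v_i$ give
$\ip{b_i}{h}^2\le2\|h_{i-}\|_{\Gamma_{i-}}^2/v_i$. By~\eqref{eq:pyth}, for every
$h$,
\[
h^\top\tilde C^{-1}h
\le\sum_{i=1}^m\frac{\|T_ih\|_{\Sigma_{i+}}^2+2\|h_{i-}\|_{\Gamma_{i-}}^2}{v_i}
\le\sum_{i=1}^m\frac{2\|h\|_\Sigma^2}{v_i}=h^\top(C\strong)^{-1}h .
\]
Therefore $\tilde C\succeq C\strong$. \qed

\end{document}
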